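# Exact Minimax Constants for Unsupervised Sequential Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In Unsupervised Sequential Selection (USS), a learner decides where to stop in a cascade of $K$ tests and never sees the ground truth. Under Weak Dominance (WD), the worst-case regret bounds stated for Thompson Sampling and for UCB are $O((K\ln T)^{1/3}T^{2/3})$. We determine how far such a bound can be lowered, including its leading constant.

For two arms whose costs differ by $c$, the minimax regret is
$$\big(2c^2(1-c)/e\big)^{1/3}\,T^{2/3}+O(T^{1/3}).$$
For any number of arms, we give the constant in closed form after removing a layer of degenerate instances of width $T^{-1/3}\ln T$. Its largest value is $\frac23e^{-1/3}\approx0.478$ for every $K$. An example shows that the formula fails if the layer is kept.

Every policy that does not know $T$ loses a factor of at least $6/5$, and with two arms a factor of $5/4$ suffices. For two arms we also show that one regret curve is pointwise best among all minimax policies, and that Thompson Sampling attains the constant with a prior tuned to $T$.

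## 1 Introduction

The difficulty of a sequential decision problem is usually described by the exponent of $T$ in its minimax regret. In finite partial monitoring, the exponent is $2/3$ when the learner must play costly actions to tell good actions apart (Bartók et al., 2014). The exponent leaves open the logarithmic factors, the role of the number of actions, and the form of an optimal policy. An exact leading constant addresses all three.

We look for this constant in the USS problem of Hanawal et al. (2017). Tests of increasing cost are applied in order, and the learner sees their outputs but not the correct label. Verma et al. (2019) proposed a UCB algorithm for instances with the WD property. Verma, Hanawal and Hemachandra (2020) proposed the Thompson Sampling algorithm USS-TS. Both papers state the bound $O((K\ln T)^{1/3}T^{2/3})$ and appeal to the partial monitoring classification for the optimality of the exponent. The first leaves the dependence on $K$ open. The second suggests that the side observations of the cascade should give tighter bounds.

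We use these bounds only as a benchmark. The derivation in Verma et al. (2020) charges little regret to an arm with a small WD margin, although such an arm can have a constant gap. Those instances are the hard ones here. Near a tie, stopping too early costs very little, whereas stopping too late can cost twice the cost difference.

Our tools come from sequential analysis. We use the one-sided sequential probability ratio test (Wald, 1947), which is also the simplest test of power one (Robbins, 1970). The closest exact results we know are those of Maurice (1957), DeGroot (1960) and Adusumilli (2022). They find minimax sequential rules when every sample has a price, and their rules are two-sided. In USS, samples are costly on only one side of the tie, and the two tied arms must first be found in the cascade. We use side observations through the regression estimator of two-phase sampling (Cochran, 1977). Our change of measure follows Garivier et al. (2019).

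Our results are as follows.

- **The exact constant.** For every $K$ and all costs, we find the minimax regret up to a factor $1+o(1)$ outside a vanishing layer of instances (Theorem 3). The layer is empty for $K=2$. For $K=3$, including it can strictly raise the constant (Proposition 1).
- **The value of side observations.** Near a regular tie between arms $i<j$, the constant depends only on their cost difference and on the variance of output $j$ given outputs $1,\dots,i$. One algorithm attains this constant at all such ties (Theorems 1 and 2).
- **The optimal regret curve.** For two arms, we find the minimax regret up to $O(T^{1/3})$. We also find the smallest regret that a minimax policy can have at each margin of order $T^{-1/3}$ (Theorem 4).
- **The limits of Thompson Sampling.** For two arms, a prior that depends on $T$ attains the constant (Theorem 5). For every $K$, any fixed prior loses a factor of at least $6/5$, as does any other horizon-free policy (Theorem 3).

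## 2 Problem Setting

There are $K\ge2$ arms with known cumulative costs $C_1<\dots<C_K$. Write $C_{ij}=C_j-C_i$. We assume $C_{12}<1$, since otherwise arm 1 never has regret. The number of arms and the costs are fixed as $T\to\infty$, and constants in $O(\cdot)$ may depend on them.

An instance $P$ is a distribution of $(Y,Y^1,\dots,Y^K)\in\{0,1\}^{K+1}$. In round $t$, the environment draws an independent copy of this vector. The learner selects an arm $I_t$ using past observations, and then sees $Y_t^1,\dots,Y_t^{I_t}$.

Let $\gamma_k=\mathbb P\{Y^k\ne Y\}$, and let $i^\star$ be the largest minimizer of $\gamma_k+C_k$. The gaps and the expected regret are
$$\Delta_k=\gamma_k+C_k-\gamma_{i^\star}-C_{i^\star},\qquad \mathfrak R_T(P)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
A policy may be randomized and may depend on $T$. It is *horizon-free* if it does not depend on $T$. USS-TS is horizon-free.

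The *output law* $\mu$ is the distribution of $(Y^1,\dots,Y^K)$. For $i<j$, put
$$D_{ij}=\mathbf 1\{Y^i\ne Y^j\},\qquad p_{ij}=\mathbb E_\mu D_{ij},\qquad f(i,j)=p_{ij}-C_{ij}.$$
An instance has the WD property if $f(i^\star,k)<0$ for all $k>i^\star$ (Verma et al., 2019). These instances form the class $\mathcal P_{\rm WD}$. As in Verma et al. (2020), the error rates need not decrease along the cascade.

We write $\mathcal F_k=\sigma(Y^1,\dots,Y^k)$ and $\varphi(u)=u(1-u)$. The Bernoulli divergence is $d(\cdot,\cdot)$ and the binary entropy is $H(\cdot)$.

## 3 Conditions for a Hard Instance

Regret of order $T^{2/3}$ arises near output laws at which two arms could both be optimal.

**Definition 1 (Contender).** Arm $i$ is a contender at $\mu$ if $f(k,i)\ge0$ for all $k<i$ and $f(i,k)\le0$ for all $k>i$.

**Lemma 1.**

(a) Under WD, $i^\star$ is a contender. Moreover, $\Delta_k\le f(k,i^\star)$ for $k<i^\star$, and $\Delta_k\le C_{i^\star k}+p_{i^\star k}$ for $k>i^\star$.

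(b) Suppose $f(k,i)\ge0$ for all $k<i$ and $f(i,k)<0$ for all $k>i$. Then setting $Y=Y^i$ gives a WD instance with $i^\star=i$, and both bounds in (a) are equalities.

(c) For $i<k<j$,
$$f(i,k)+f(k,j)-f(i,j)=2\mu\{Y^i=Y^j\ne Y^k\}.$$

*Proof.* Part (a) follows from $|\gamma_k-\gamma_l|\le p_{kl}$ and $\Delta_k\ge0$. In (b), $\gamma_k$ is the probability that arm $k$ disagrees with arm $i$, which gives the stated gaps. In (c) the costs cancel, and $D_{ik}+D_{kj}-D_{ij}$ is twice the indicator of the stated event. ∎

Part (a) is the two-sided selection criterion of Verma et al. (2019). Any two contenders $i<j$ satisfy $f(i,j)=0$. By (c), three contenders are therefore possible only if some output patterns have probability zero.

**Definition 2 (Separated instances).** Let
$$\rho(\mu)=\min_{i<k<j}\mu\{Y^i=Y^j\ne Y^k\},$$
with $\rho=\infty$ if $K=2$. The class $\mathcal P_T$ consists of the WD instances with $\rho(\mu)\ge T^{-1/3}\ln T$.

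This condition allows arbitrarily small gaps and WD margins. It holds, for example, if each output is flipped independently with probability $T^{-1/3}\ln T\le1/2$. For two arms, $\mathcal P_T=\mathcal P_{\rm WD}$.

**Definition 3 (Constants).** Let $\sigma_{ij}^2(\mu)=\mathbb E_\mu\operatorname{Var}(Y^j\mid\mathcal F_i)$. Define
$$V(\mu)=\max_{i<j\text{ contenders}}2C_{ij}\,\sigma_{ij}^2(\mu),\qquad \Gamma=\max_{i<j,\ C_{1j}<1}2C_{ij}\min\{\varphi(C_{ij}),\varphi(C_{1j})\},$$
where $V(\mu)=0$ if there are fewer than two contenders.

Given $\mathcal F_k$, the variable $D_{lj}$ equals $Y^j$ or $1-Y^j$ for each $l\le k$. Hence
$$\sigma^2_{kj}=\mathbb E_\mu\operatorname{Var}(D_{lj}\mid\mathcal F_k)\qquad(l\le k<j).\tag{1}$$

**Definition 4 (Regular tie).** A law $\mu$ of full support is a regular tie between $i<j$ if the following hold.

1. Both arms are contenders, and all their inequalities in Definition 1 are strict except $f(i,j)=0$.
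2. For every $k$ with $i<k<j$,
$$1-\frac{\sigma^2_{kj}}{\sigma^2_{ij}}\le\frac{C_{ik}+p_{ik}}{2C_{ij}}.\tag{2}$$

Condition (2) says that no intermediate arm gives more information per unit of regret than arm $j$. It is vacuous for adjacent arms.

**Lemma 2.** Every output law satisfies $V(\mu)\le\Gamma$. The supremum of $V$ over regular ties equals $\Gamma$.

*Proof.* Let $i<j$ be contenders. Then $p_{ij}=C_{ij}\le C_{1j}\le p_{1j}\le1$. By (1), $\sigma_{ij}^2$ is at most both $\varphi(p_{ij})$ and $\varphi(p_{1j})$. Since $\varphi$ is concave, it is also at most $\varphi(C_{1j})$. This proves the first claim.

For the second claim, fix $i<j$ with $C_{1j}<1$. Let $U$ be a fair bit. Independently of $U$, draw bits $(E,D)$ with $\mathbb P\{D=1\}=C_{ij}$ as follows.

- If $i=1$ or $C_{1j}<1-C_{ij}$, take $E=1$. Then $\operatorname{Var}(D\mid E)=\varphi(C_{ij})$.
- Otherwise, fix $s\in(C_{1j},1)$ and take $D=E\oplus F$, where $F\sim\mathrm{Bernoulli}(s)$ is independent of $E$. Since $1-s<C_{ij}<s$, the mean of $E$ can be chosen so that $D$ has mean $C_{ij}$. Then $\operatorname{Var}(D\mid E)=\varphi(s)$.

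If $i>1$, both cases give $\mathbb P\{E\ne D\}>C_{1j}$. Set
$$Y^k=U\oplus E\ \ (k<i),\qquad Y^k=U\ \ (i\le k<j),\qquad Y^k=U\oplus D\ \ (k\ge j).$$
Then $f(i,j)=0$, and the other inequalities for $i$ and $j$ are strict:

- For $k<i$, we have $f(k,j)>0$, and $f(k,i)\ge f(k,j)$ by Lemma 1(c).
- For $i<k<j$, we have $f(k,j)=-f(i,k)=C_{ik}>0$.
- For $k>j$, we have $f(i,k)=f(j,k)=-C_{jk}<0$.

Now flip every output other than $Y^i$ and $Y^j$ independently with a small positive probability. The law gains full support and the strict inequalities persist. The intermediate outputs carry no further information about $D$, so the left side of (2) is zero. The law is therefore a regular tie.

Finally, $\mathcal F_i$ is determined by $U$, $E$ and the noise, so $\sigma_{ij}^2\ge\mathbb E\operatorname{Var}(D\mid E)$. Letting $s\downarrow C_{1j}$ in the second case completes the proof. ∎

## 4 Lower Bounds

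The next lemma loses no constant factor, which is what an exact bound needs.

**Lemma 3.** Fix a policy, an arm $i$, and output laws $\mu,\mu'$. Let $\mathcal K_t$ be the divergence $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_{\mu'})$ restricted to the first $t$ rounds, and let $\alpha=\frac1T\sum_{t\le T}\mathbb P_\mu\{I_t>i\}$. Then
$$\frac1T\sum_{t\le T}\mathbb P_{\mu'}\{I_t\le i\}\ \ge\ \frac1T\sum_{t\le T}e^{-\mathcal K_t}-H(\alpha)-\alpha.$$

*Proof.* Let $p$ and $q$ be the probabilities of $\{I_t\le i\}$ under $\mu$ and $\mu'$. Data processing gives $\mathcal K_t\ge d(p,q)\ge p\ln(1/q)-H(p)$. Together with the weighted AM–GM inequality, this yields
$$q+(1-p)\ge q^p\ge e^{-\mathcal K_t-H(p)}\ge e^{-\mathcal K_t}-H(p).$$
Average over $t$ and use the concavity and symmetry of $H$. ∎

**Theorem 1 (Local Lower Bound).** Let $\mu$ be a regular tie and let $\mathcal U$ be any neighborhood of $\mu$. Let $\bar R_T$ be the supremum of $\mathfrak R_T$ over WD instances with output law in $\mathcal U$. Every policy satisfies
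$$\liminf_{T\to\infty}\frac{\bar R_T}{T^{2/3}}\ge\Big(\frac{V(\mu)}e\Big)^{1/3}.$$
Every horizon-free policy satisfies
$$\limsup_{T\to\infty}\frac{\bar R_T}{T^{2/3}}\ge\frac65\Big(\frac{V(\mu)}e\Big)^{1/3}.$$

*Proof.* Let $i<j$ be the tied arms. By full support they are the only contenders, and $\sigma^2=\sigma^2_{ij}$ is positive. Write $V=2C_{ij}\sigma^2$.

*The instances.* Define
$$h=\frac{D_{ij}-\mathbb E_\mu[D_{ij}\mid\mathcal F_i]}{\sigma^2},\qquad \mu_x=(1+xh)\mu.$$
We have $\mathbb E_\mu h=0$, and $\mathbb E_\mu[hD_{ij}]=1$ by (1). For small $|x|$, the law $\mu_x$ therefore lies in $\mathcal U$, has $f(i,j)=x$, and keeps all the strict inequalities.

Let $P_x$ have output law $\mu_x$, with $Y=Y^i$ if $x<0$ and $Y=Y^j$ if $x\ge0$. By Lemma 1(b), $P_x$ has the WD property. For small $x>0$, every arm $k\le i$ has gap at least $x$.

For $k>i$, put $w_k=C_{ik}+p_{ik}(\mu)$, and let
$$W_t=\sum_{s\le t}\sum_{k>i}w_k\,\mathbb P_\mu\{I_s=k\}.$$
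For fixed $T$, the law of the history is continuous in $x$. Letting $x\uparrow0$ gives $W_T\le\bar R_T$.

*Information per unit of regret.* Let $h_k=\mathbb E_\mu[h\mid\mathcal F_k]$. Then $h_k=0$ for $k\le i$, and we claim that
$$\mathbb E_\mu h_k^2\le w_k/V\qquad(k>i).$$
For $i<k<j$, (1) gives $\mathbb E_\mu h_k^2=(\sigma^2-\sigma_{kj}^2)/\sigma^4$, so the claim is (2). For $k\ge j$, we have $\mathbb E_\mu h_k^2=1/\sigma^2=2C_{ij}/V$. The claim then follows from
$$w_k\ge C_{ij}+C_{jk}+p_{ij}-p_{jk}\ge2C_{ij}.$$

One selection of arm $k$ contributes divergence
$$-\mathbb E_\mu\ln(1+xh_k)\le(1+O(x))\,x^2\,\mathbb E_\mu h_k^2/2.$$
By Fact 1 in the supplementary material, for $\mu'=\mu_x$ and small $x>0$,
$$\mathcal K_t\le(1+O(x))\,\frac{x^2W_t}{2V}.\tag{3}$$
If $W_T=O(T^{2/3})$, then $\alpha\to0$ in Lemma 3, and so
$$\bar R_T\ge\mathfrak R_T(P_x)\ge xT\Big(\frac1T\sum_{t\le T}e^{-\mathcal K_t}-o(1)\Big).\tag{4}$$

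*General policies.* Suppose $\bar R_T\le rT^{2/3}$ along a subsequence, where $r>0$. Take $x=\sqrt{V/r}\,T^{-1/3}$. By (3), $\mathcal K_t\le\frac12+o(1)$ for all $t\le T$. Then (4) gives $r\ge\sqrt{V/(er)}$, that is, $r^3\ge V/e$.

*Horizon-free policies.* Now $W_t\le\bar R_t$ for every $t$. If $r$ exceeds the limit superior, then $W_t\le rt^{2/3}+O(1)$. Take $x=\sqrt{2V/r}\,T^{-1/3}$. By (3), $\mathcal K_t\le(t/T)^{2/3}+o(1)$, uniformly in $t\le T$. Then (4) gives
$$r\ge\sqrt{2V/r}\cdot3J,\qquad J=\int_0^1v^2e^{-v^2}\,dv.$$
The alternating series for $J$ gives
$$J>\tfrac13-\tfrac15+\tfrac1{14}-\tfrac1{54}+\tfrac1{264}-\tfrac1{1560}>0.189.$$
Hence $r^3\ge18J^2V>1.74\,V/e>(6/5)^3\,V/e$. ∎

A tie between three arms can be harder than every regular tie.

**Proposition 1.** Let $K=3$, $C_{12}=2/3$ and $C_{23}=1/6$, so that $\Gamma=8/27=32/108$. Every policy satisfies
$$\liminf_{T\to\infty}T^{-2/3}\sup_{P\in\mathcal P_{\rm WD}}\mathfrak R_T(P)\ge\Big(\frac{35}{108\,e}\Big)^{1/3}.$$

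This proposition, Lemmas 4 and 5, and Theorem 5 are proved in the supplementary material.

## 5 Sequential Test based Algorithm for USS

### 5.1 Algorithm: USS-ST

The algorithm first reduces the cascade to at most two arms $i<j$. It then measures the part of $D_{ij}$ that can be predicted from the first $i$ outputs. This is nearly free, because arm $i$ is nearly optimal on either side of the tie. Finally, it selects arm $j$ until a one-sided test tells it to stop. If arm $j$ is clearly better, the test is unlikely ever to stop.

---

**USS-ST** (horizon $T$, tolerance $\varepsilon=T^{-1/3}(\ln T)^{3/4}$)

1. **Screen.** Select arm $K$ for $\lceil T^{2/3}(\ln T)^{-1/4}\rceil$ rounds. Let $\hat\mu$ be the empirical output law, and compute $\hat f$ from it. Call $i$ a *candidate* if $\hat f(k,i)\ge-\varepsilon$ for all $k<i$ and $\hat f(i,k)\le\varepsilon$ for all $k>i$. Unless there are exactly two candidates, select the smallest one (arm 1 if there is none) in all remaining rounds.

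2. **Predict.** Let $i<j$ be the candidates. Let $g=\mathbb E_{\hat\mu}[D_{ij}\mid\mathcal F_i]$, with $g=0$ on unseen patterns. Select arm $i$ for $\lceil T^{5/6}\rceil$ rounds, and let $\bar g$ be the average of $g$ over them.

3. **Test.** Set
$$s^2=\sigma_{ij}^2(\hat\mu)+\frac1{\ln T},\qquad \delta=\Big(\frac{2\sqrt e\,C_{ij}s^2}{T}\Big)^{1/3},\qquad b=\frac{s^2}{2\delta}.$$
Select arm $j$ and add up the observed values of
$$X=D_{ij}-g+\bar g-C_{ij}-\delta/2.$$
Once the sum is at most $-b$, select arm $i$ in all remaining rounds.

---

### 5.2 Analysis

We need two standard estimates for random walks.

**Lemma 4.** Let $X_1,X_2,\dots$ be i.i.d. with mean $m$, variance at most $v$ where $v>0$, and $|X_1-m|\le2$. For $b>0$, let $\tau=\inf\{n:X_1+\dots+X_n\le-b\}$.

(a) If $m<0$, then $\mathbb E\tau\le1+(b+2)/|m|$.

(b) If $m>0$, then $\mathbb P\{\tau<\infty\}\le\exp\big(-2mb/(v+2m)\big)$.

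**Theorem 2 (Local Upper Bound).** Along any sequence of horizons, let $P_T\in\mathcal P_T$ have output laws $\mu_T\to\mu$. Then USS-ST satisfies
$$\limsup_{T\to\infty}\frac{\mathfrak R_T(P_T)}{T^{2/3}}\le\Big(\frac{V(\mu)}e\Big)^{1/3}.$$

*Proof.* Take $T$ large, and compute $f$ under $\mu_T$. By Hoeffding's inequality, outside an event of probability $O(1/T)$,
$$\|\hat\mu-\mu_T\|_1\le\varepsilon\quad\text{and, if Step 2 is run,}\quad|\bar g-\mathbb E_{\mu_T}g|\le T^{-2/5}.$$
The exceptional event contributes $O(1)$ to the regret. We condition on an outcome of Steps 1 and 2 outside it. All $o(\cdot)$ terms below are uniform over such outcomes.

*Step 1.* This step costs $o(T^{2/3})$. By Lemma 1(a), $i^\star$ is a candidate. Any two candidates satisfy $|f|\le2\varepsilon$. Three candidates would give $\rho(\mu_T)\le3\varepsilon$ by Lemma 1(c), which is impossible in $\mathcal P_T$ for large $T$. If there is only one candidate, there is no further regret.

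Suppose there are two candidates $i<j$. Since $\hat\mu\to\mu$ and $\varepsilon\to0$, both are contenders at $\mu$. Put $x=f(i,j)$. By Lemma 1(a) and WD, one of the following holds:

- $x<0$, $i^\star=i$ and $\Delta_j\le2C_{ij}$;
- $0\le x\le2\varepsilon$, $i^\star=j$ and $\Delta_i\le x$.

*Step 2.* This step costs at most $2\varepsilon\lceil T^{5/6}\rceil=o(T^{2/3})$.

*Step 3.* By (1), $\sigma_{ij}^2(\nu)$ is the minimum of $\mathbb E_\nu(D_{ij}-g')^2$ over $\mathcal F_i$-measurable $g'$ with values in $[0,1]$. It is therefore 1-Lipschitz in $\nu$, and $s^2=\sigma_{ij}^2(\mu)+o(1)$. Also,
$$\operatorname{Var}X\le\mathbb E_{\mu_T}(D_{ij}-g)^2\le\sigma_{ij}^2(\hat\mu)+\varepsilon\le s^2.$$
Since $s^2\ge1/\ln T$, we have $T^{-2/5}=o(\delta)$ and $b\to\infty$. The mean of $X$ is thus $m=x-\delta/2+o(\delta)$, and $|m|=o(s^2)$. Moreover $|X-m|\le2$, because $D_{ij}-g\in[-1,1]$.

The choice of $\delta$ makes three quantities equal:
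$$L:=\frac{2C_{ij}s^2}{\delta^2}=\frac{T\delta}{\sqrt e}=\Big(\frac{2C_{ij}s^2}{e}\Big)^{1/3}T^{2/3}.$$
Let $\tau$ be the duration of the test when it is run without a horizon.

If $x<0$, then $|m|\ge(1-o(1))\delta/2$. By Lemma 4(a), Step 3 costs at most
$$2C_{ij}\,\mathbb E\tau\le(1+o(1))\,2C_{ij}s^2/\delta^2=(1+o(1))L.$$

If $x=z\delta\ge0$, then Lemma 4(b) gives a sequence $\eta\to0$ such that
$$\mathbb P\{\tau<\infty\}\le\exp\big(-(1-\eta)(z-\tfrac12-\eta)\big).$$
This bound is trivial when $z\le\frac12+\eta$. Step 3 then costs at most
$$Tx\,\mathbb P\{\tau<\infty\}\le T\delta\,\sup_{z\ge0}z\,e^{-(1-\eta)(z-1/2-\eta)}=(1+o(1))\frac{T\delta}{\sqrt e}=(1+o(1))L.$$
Since $2C_{ij}s^2\le V(\mu)+o(1)$, the theorem follows. ∎

**Theorem 3 (Problem Independent Bound).** For every $K$ and all costs as in Section 2,
$$\lim_{T\to\infty}T^{-2/3}\inf_{\text{policies}}\ \sup_{P\in\mathcal P_T}\mathfrak R_T(P)=\Big(\frac\Gamma e\Big)^{1/3}\le\frac23\,e^{-1/3}.$$
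The last inequality is an equality when $C_{12}=2/3$. USS-ST attains the limit. Every horizon-free policy satisfies
$$\limsup_{T\to\infty}T^{-2/3}\sup_{P\in\mathcal P_T}\mathfrak R_T(P)\ge\frac65\Big(\frac\Gamma e\Big)^{1/3}.$$

*Proof.* For the upper bound, choose $P_T\in\mathcal P_T$ on which the regret of USS-ST is within 1 of its supremum. Every subsequence has a further subsequence along which the output laws converge. Apply Theorem 2 and the bound $V\le\Gamma$.

For the lower bounds, note that a regular tie has full support. Hence all WD instances in a small neighborhood of it belong to $\mathcal P_T$ for large $T$. Apply Theorem 1 and Lemma 2.

Finally, $\Gamma\le\max_{u\in[0,1]}2u^2(1-u)=8/27$, and the pair $(1,2)$ attains this value when $C_{12}=2/3$. ∎

**Discussion on optimality.** On $\mathcal P_T$, the factor $(K\ln T)^{1/3}$ can be replaced by $(\Gamma/e)^{1/3}$ and by nothing smaller. Theorems 1 and 2 also measure the gain from side observations at a regular tie. The variance $\varphi(C_{ij})$ of the disagreement bit is replaced by its conditional variance given the first $i$ outputs, and no policy gains more.

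## 6 Sharper Results for Two Arms

Let $K=2$, and write
$$c=C_{12},\qquad \sigma^2=c(1-c),\qquad \kappa=(2c\sigma^2/e)^{1/3},\qquad x=p_{12}-c.$$
Under WD, either $x<0$, arm 1 is optimal and $\Delta_2\le2c$, or $x\ge0$, arm 2 is optimal and $\Delta_1\le x$.

Let $D_n$ be the disagreement bit seen at the $n$th selection of arm 2, extended to an infinite i.i.d. sequence. Define
$$S_n=\sum_{l\le n}(D_l-c),\qquad \tau(\delta,\beta)=\inf\Big\{n:S_n\le\frac{n\delta}2-\frac{\beta\sigma^2}{2\delta}\Big\}.$$

**Lemma 5.** The following hold uniformly in $\delta\in(0,1]$, $\beta\in[\frac12,2]$ and $x=z\delta$:
$$\mathbb E\,\tau(\delta,\beta)\le\frac{\beta\sigma^2}{\delta^2(1-2z)}+O(1/\delta)\qquad(x\le0),$$
$$x\,\mathbb P\{\tau(\delta,\beta)<\infty\}\le x\min\{1,e^{-\beta(z-1/2)}\}+O(\delta^2)\qquad(x\ge0).$$

From now on, $\delta=\sqrt e\,\kappa T^{-1/3}$ and $n_*=\sigma^2/\delta^2$. Thus
$$2c\,n_*=T\delta/\sqrt e=\kappa T^{2/3}.\tag{5}$$
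In the instance $P_x$, the output $Y^1$ is a fair bit and $D_{12}\sim\mathrm{Bernoulli}(c+x)$ is independent of it. The label is $Y^1$ if $x<0$ and $Y^2$ if $x\ge0$. Define
$$\Phi(z)=\begin{cases}1/(1-2z),&z<0,\\ \sqrt e\,z,&0\le z\le1/2,\\ z\,e^{1-z},&z\ge1/2.\end{cases}$$
The supremum of $\Phi$ is 1. It is approached as $z\uparrow0$ and attained at $z=1$. For $z<0$, the quantity $-z\delta$ is the WD margin $\xi$ against which Verma et al. (2020) plot their regret.

**Theorem 4 (Optimal Regret Curve).**

(a) Select arm 2 for $\tau(\delta,1)$ rounds and arm 1 afterwards. On every WD instance with $x=z\delta$, this policy has regret at most $\Phi(z)\kappa T^{2/3}+O(T^{1/3})$, uniformly in $z$.

(b) The minimax regret over $\mathcal P_{\rm WD}$ is $\kappa T^{2/3}+O(T^{1/3})$.

(c) Suppose a policy has worst-case regret $(1+o(1))\kappa T^{2/3}$. Then for every real $z$,
$$\liminf_{T\to\infty}\frac{\mathfrak R_T(P_{z\delta})}{\kappa T^{2/3}}\ge\Phi(z).$$

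*Proof.* (a) The regret is at most $2c\,\mathbb E\tau$ if $x<0$, and at most $Tx\,\mathbb P\{\tau<\infty\}$ otherwise. Apply Lemma 5 and (5).

(b) The upper bound is (a). For the lower bound, let a policy have worst-case regret $r\kappa T^{2/3}$. We may assume $r\le2$.

Let $N$ be the number of selections of arm 2. Given the policy's randomization and the fair bits $Y^1_t$, it is a bounded stopping time for $(D_n)$. Letting $x\uparrow0$ in $P_x$ and using (5) gives $n:=\mathbb E_0N\le rn_*$.

The log-likelihood ratio of $P_{z\delta}$ to $P_0$ is
$$\ell^z=\lambda_zS_N-Nd_z,\qquad \lambda_z=(1+O(\delta))\frac{z\delta}{\sigma^2},\qquad d_z=d(c,c+z\delta)=(1+O(\delta))\frac{z^2}{2n_*},\tag{6}$$
where $\lambda_z$ is the difference between the log-odds of $c+z\delta$ and of $c$. Write $\ell=\ell^1$. Wald's identities give $\mathbb E_0\ell=-nd_1$ and $\mathbb E_0S_N^2=n\sigma^2$. Completing the square gives $N\ell\le\lambda_1^2S_N^2/(4d_1)$. Hence $\mathbb E_0[N\ell]\le O(n)$.

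Let $\psi(y)=e^{y+1/2}-y-\frac32$. This function is convex, nonnegative, and zero only at $y=-\frac12$. Put $\Psi_T=\mathbb E_0[(1-N/T)\psi(\ell)]$. By (5) and a change of measure,
$$\begin{aligned} r\ \ge\ \frac{\mathfrak R_T(P_\delta)}{\kappa T^{2/3}}&=\mathbb E_0\big[(1-N/T)\,e^{\ell+1/2}\big]\\ &=\Psi_T+\frac32-nd_1-\frac{\mathbb E_0[N\ell]}T-\frac{3n}{2T}\\ &\ge\Psi_T+\frac32-\frac r2-O(T^{-1/3}).\end{aligned}$$
Therefore
$$r\ge1+\tfrac23\Psi_T-O(T^{-1/3}),\tag{7}$$
which proves (b).

(c) Now $r\to1$, so (7) gives $\Psi_T\to0$. Under $P_0$ we have $N/T\to0$ in probability. It follows that $\ell\to-\frac12$ in probability.

Let $B^T(u)=\delta S_{un_*}/\sigma^2$, with $S$ interpolated linearly. By Donsker's theorem, $B^T$ converges under $P_0$ to a standard Brownian motion $B$. Since $\mathbb E_0[N/n_*]\le r$, the pair $(B^T,N/n_*)$ is tight. Let $(B,A)$ be any subsequential limit. Fatou's lemma gives $\mathbb EA\le1$, and (6) gives $B(A)-A/2=-\frac12$ almost surely.

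Let $\theta$ be the first time that $B(u)-u/2$ reaches $-\frac12$. Then $A\ge\theta$, while $\mathbb E\theta=1$ by Fact 3. Hence $A=\theta$ almost surely. By (6), under $P_0$,
$$\big(N/n_*,\ e^{\ell^z}\big)\Rightarrow(\theta,\Lambda_z),\qquad \Lambda_z=e^{zB(\theta)-z^2\theta/2}.$$
Fatou's lemma and Fact 3 now give
$$\liminf\frac{\mathbb E_{z\delta}N}{n_*}\ge\mathbb E[\theta\Lambda_z]=\frac1{1-2z}\qquad(z<0),$$
$$\liminf\mathbb E_{z\delta}[1-N/T]\ge\mathbb E\Lambda_z=\min\{1,e^{1/2-z}\}\qquad(z\ge0).$$
The regret on $P_{z\delta}$ is $(2c+z\delta)\,\mathbb E_{z\delta}N$ in the first case and $z\delta\,\mathbb E_{z\delta}[T-N]$ in the second. By (5), this proves (c). ∎

With two arms, the rule of USS-TS draws $\tilde p$ from the posterior of $p_{12}$ and selects arm 1 exactly when $\tilde p<c$. The next result shows that this rule can be exactly minimax if its prior is changed.

**Theorem 5 (Thompson Sampling and Unknown Horizon).** Let $K=2$.

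(a) There is a two-point prior, depending on $c$ and $T$, under which the rule of USS-TS has worst-case regret $\kappa T^{2/3}+O(T^{1/3}\ln T)$ over $\mathcal P_{\rm WD}$.

(b) There is a horizon-free policy whose worst-case regret over $\mathcal P_{\rm WD}$ is at most $\frac54\kappa T^{2/3}$ for all large $T$.

By Theorem 3, the dependence on $T$ in (a) is necessary, and the factor $5/4$ in (b) cannot be lowered below $6/5$.

## 7 Conclusion

We found the exact leading constant of the minimax regret of USS under weak dominance. The result covers all instances when there are two arms, and all instances outside a vanishing layer when there are more. The constant is set by a single pair of tied arms, and a one-sided sequential test attains it.

Three quantities remain undetermined. The first is the constant on the whole WD class for $K\ge3$, which can be strictly larger by Proposition 1. The second is the local constant when an intermediate arm violates (2); there Theorem 2 gives only an upper bound. The third is the exact price of an unknown horizon, which for two arms lies between $6/5$ and $5/4$.

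## References

K. Adusumilli. How to sample and when to stop sampling: The generalized Wald problem and minimax policies. arXiv:2210.15841, 2022.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

W. G. Cochran. *Sampling Techniques*, 3rd edition. Wiley, 1977.

M. H. DeGroot. Minimax sequential tests of some composite hypotheses. *Annals of Mathematical Statistics*, 1960.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.

M. Hanawal, C. Szepesvári, and V. Saligrama. Unsupervised sequential sensor acquisition. *AISTATS*, 2017.

I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer, 1991.

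T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

R. Maurice. A minimax procedure for choosing between two populations using sequential sampling. *Journal of the Royal Statistical Society B*, 1957.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970.

A. Verma, M. Hanawal, C. Szepesvári, and V. Saligrama. Online algorithm for unsupervised sensor selection. *AISTATS*, 2019.

A. Verma, M. Hanawal, and N. Hemachandra. Thompson Sampling for unsupervised sequential selection. *ACML*, 2020. arXiv:2009.07554.

A. Wald. *Sequential Analysis*. Wiley, 1947.

---

# Supplementary Material

## A Standard results used in the proofs

**Fact 1 (Divergence decomposition; Lattimore and Szepesvári, 2020, Lemma 15.1).** For any policy, $\mathcal K_t$ equals the sum over arms $k$ of the expected number of selections of $k$ up to round $t$ under $\mu$, multiplied by the divergence between the marginals of $\mu$ and $\mu'$ on the first $k$ outputs.

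**Fact 2 (Bernstein's bound; Boucheron et al., 2013, Chapter 2).** Let $Z$ be centered, with $|Z|\le2$ and variance at most $v$. For $0<\lambda<1$,
$$\ln\mathbb Ee^{\lambda Z}\le\frac{\lambda^2v}{2(1-\lambda)}.$$

**Fact 3 (Brownian passage times; Karatzas and Shreve, 1991, Section 3.5).** A Brownian motion with drift $m$ reaches $-a<0$ with probability $\min\{1,e^{-2am}\}$. If $m<0$, the mean passage time is $a/|m|$. Further, let $\theta$ be an almost surely finite stopping time of a standard Brownian motion $B$, and let $g\ge0$. Then
$$\mathbb E\big[g(\theta)\,e^{zB(\theta)-z^2\theta/2}\big]$$
equals the expectation of $g(\theta)\mathbf 1\{\theta<\infty\}$ when $B$ has drift $z$.

## B Remaining proofs

**Proof of Proposition 1.** Define an output law with parameters $(a,q)$ as follows. The output $Y^1$ is a fair bit. With probability $a$, we set $Y^2=Y^3\ne Y^1$. Otherwise $Y^2=Y^1$, and $Y^3$ differs from them with conditional probability $q$. Then
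$$p_{12}=a,\qquad p_{23}=(1-a)q,\qquad p_{13}=p_{12}+p_{23}.$$
Let $\mu$ have parameters $(\frac23,\frac12)$. Let $n_k$ be the expected number of rounds with $I_t\ge k$ under $\mu$, and let $\bar R_T$ be the worst-case regret.

For $q=\frac12$ and $a<\frac23$, the label $Y=Y^1$ gives a WD instance. As $a\uparrow\frac23$, the gaps of arms 2 and 3 tend to $\frac43$ and $\frac53$. Hence
$$\bar R_T\ge\tfrac43n_2+\tfrac13n_3.$$

For small $x>0$, consider two further WD instances. Arm 1 has gap $x$ in both.

- Take parameters $(\frac23+x,\frac12)$ and $Y=Y^2$. Then $\mathcal K_T=(1+O(x))\,n_2x^2/(2v_2)$ with $v_2=\frac29$.
- Take parameters $(\frac23,\frac12+3x)$ and $Y=Y^3$. Then $\mathcal K_T=(1+O(x))\,n_3x^2/(2v_3)$ with $v_3=\frac1{12}$.

Suppose $\bar R_T/T^{2/3}\to r<\infty$ along a subsequence. Pass to a further subsequence on which $n_k/T^{2/3}\to\nu_k$ for $k=2,3$. Lemma 3 with $i=1$ and $x=zT^{-1/3}$ gives
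$$r\ge z\exp\big(-z^2\nu_k/(2v_k)\big)\qquad\text{for all }z>0.$$
This forces $\nu_k>0$, and maximizing over $z$ gives $r^2\nu_k\ge v_k/e$. Therefore
$$r^3\ge r^2\Big(\frac43\nu_2+\frac13\nu_3\Big)\ge\frac1e\Big(\frac8{27}+\frac1{36}\Big)=\frac{35}{108\,e}.\qquad∎$$

**Proof of Lemma 4.** (a) The sum at time $\tau\wedge n$ is at least $-b-2-|m|$. Wald's identity gives $|m|\,\mathbb E[\tau\wedge n]\le b+2+|m|$. Let $n\to\infty$.

(b) Take $\lambda=2m/(v+2m)$. By Fact 2,
$$\ln\mathbb Ee^{-\lambda X_1}\le-\lambda m+\frac{\lambda^2v}{2(1-\lambda)}=0.$$
So $e^{-\lambda(X_1+\dots+X_n)}$ is a nonnegative supermartingale started at 1. It reaches $e^{\lambda b}$ with probability at most $e^{-\lambda b}$. ∎

**Proof of Lemma 5.** Apply Lemma 4 with $X_n=D_n-c-\delta/2$, $m=\delta(z-\frac12)$ and $b=\beta\sigma^2/(2\delta)$. The first bound follows from part (a).

The second bound is trivial for $z\le\frac12$. For $z>\frac12$, put $y=\beta(z-\frac12)$. The variance is at most $\sigma^2+x$, and $m\le x\le1$. Part (b) and the mean value theorem give
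$$\mathbb P\{\tau<\infty\}\le\exp\Big(-\frac{y}{1+3x/\sigma^2}\Big)\le e^{-y}+\frac{3xy}{\sigma^2}\exp\Big(-\frac y{1+3/\sigma^2}\Big).$$
Multiply by $x$. Since $x\le\delta(2y+\frac12)$, the last term contributes $O(\delta^2)$ uniformly in $y$. ∎

**Proof of Theorem 5(a).** Put $u=c+\delta/2$ and $b=\sigma^2/(2\delta)$. Define
$$p_-=\frac{e^u-1}{e-1},\qquad p_+=\frac{1-e^{-u}}{1-e^{-1}}.$$
At $u=c$, strict convexity and concavity give $p_-<c<p_+$. The same therefore holds for large $T$. Also,
$$p_+/p_-=e^{1-u},\qquad (1-p_+)/(1-p_-)=e^{-u}.$$

Give $p_+$ prior odds $e^b$ against $p_-$. After $n$ selections of arm 2, the posterior log-odds are
$$G_n=b+S_n-n\delta/2.$$
The rule selects arm 2 with probability $1/(1+e^{-G_n})$. By a union bound, with probability at least $1-1/T$ it never selects arm 1 while $G_n\ge2\ln T$, and never selects arm 2 while $G_n\le-2\ln T$.

Let $\beta_\pm=1\pm(2\ln T)/b=1+O(T^{-1/3}\ln T)$. On the event above, arm 2 is selected at most $\tau(\delta,\beta_+)$ times, and arm 1 is selected only if $\tau(\delta,\beta_-)<\infty$. By Lemma 5, the regret is at most
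$$\max\Big\{2c\,\beta_+n_*,\ \ T\delta\,\sup_{z\ge0}ze^{-\beta_-(z-1/2)}\Big\}+O(T^{1/3}).$$
The supremum equals $e^{\beta_-/2-1}/\beta_-$. By (5), the bound is $\kappa T^{2/3}+O(T^{1/3}\ln T)$. Theorem 4(b) gives the matching lower bound. ∎

**Proof of Theorem 5(b).** We first show that
$$F(y):=y^{-2}\int_0^yz^2e^{-z}\,dz<0.171\qquad\text{for all }y>0.\tag{8}$$
The function $F$ tends to zero at $0$ and at $\infty$, so its maximum is at a stationary point. At such a point,
$$F(y)=\frac{ye^{-y}}2\qquad\text{and}\qquad\frac{e^y-1-y-y^2/2}{y^3}=\frac14.$$
The left side of the second equation increases with $y$ and is below $\frac14$ at $y=1.44$. So the stationary point exceeds $1.44$, and the maximum is less than $0.72\,e^{-1.44}<0.171$.

Let $M=3\sqrt e\cdot0.171$ and $a=(2c\sigma^2/M)^{1/3}$, so that $a<1$. Put $\delta_t=at^{-1/3}$ and $\tau_t=\tau(\delta_t,1)$. In round $t$, the policy selects arm 2 exactly when the number of its earlier selections of arm 2 is less than $\tau_t$. This condition can be checked from the bits already seen, and it does not involve $T$.

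The boundary that defines $\tau_t$ moves down as $t$ grows, so $\tau_t$ is nondecreasing. Hence arm 2 is selected at most $\tau_T$ times by round $T$. For $x<0$, Lemma 5 bounds the regret by
$$\frac{2c\sigma^2}{a^2}\,T^{2/3}+O(T^{1/3})=aM\,T^{2/3}+O(T^{1/3}).$$

For $x=0$ there is no regret. For $x>0$, arm 1 is selected in round $t$ only if $\tau_t<\infty$. By Lemma 5 and (8), the regret is at most
$$\begin{aligned}\sum_{t\le T}\Big(xe^{1/2-x/\delta_t}+O(\delta_t^2)\Big)&\le\sqrt e\int_0^Txe^{-xt^{1/3}/a}\,dt+O(T^{1/3})\\ &=3\sqrt e\,a\,T^{2/3}\,F\big(xT^{1/3}/a\big)+O(T^{1/3})\\ &\le aM\,T^{2/3}+O(T^{1/3}).\end{aligned}$$
Finally,
$$(aM/\kappa)^3=eM^2=9e^2(0.171)^2<1.95<(5/4)^3.\qquad∎$$
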